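# How far can jump-preserving and smoothing be reconciled? A sharp bias–variance inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a jump, a regression estimator can be blurred or it can be noisy. Let $B_n$ and $V_n$ be its squared bias and its variance, integrated over a window around the jump and averaged over the jump location. We assume a uniform random design, Gaussian errors of variance $\sigma^2$, and a window that is long compared with $1/n$. We prove that every estimator for which $B_n$ is negligible compared with the window length satisfies
$$\liminf_{n\to\infty} n^2B_nV_n>\tfrac38\sigma^4 ,$$
whatever the size of the jump. For windows of length $o(n^{-1/5})$ the constant $3/8$ cannot be increased. For such windows we also find the best constant for each jump size in closed form, and we determine the whole bias–variance frontier. Each point of the frontier is attained by an estimator that knows neither the piecewise smooth regression function nor $\sigma$. The main tool is a sharp Cramér–Rao inequality for a change-point. It holds after integration over the parameter, although the model has no finite Fisher information.

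KEY WORDS: Bias–variance trade-off, Change-point, Cramér–Rao inequality, Jump-preserving estimation, Lower bound, Nonparametric regression.

## 1 Introduction

A regression curve with jumps can be estimated indirectly, by locating the jumps and smoothing between them, or directly, by a local rule that allows for a jump at every point. Gijbels, Lambert and Qiu (2004) proposed a direct rule that selects a left, a right or a two-sided local linear fit. Their aim was a compromise between keeping jumps sharp and removing noise. They proved strong consistency, and they measured jump preservation by the mean squared error integrated over a window around the jump.

Bias and variance were studied in that paper by simulation, since useful formulas for the selection rules were not available. Its Figure 5.5 shows a clear pattern. The conventional estimator has a large bias at a jump. The jump-preserving estimators remove much of that bias, and their variance rises at the same place. The authors attribute the rise to the choice among three fits. One may therefore ask whether a better method could have both a small bias and a small variance there.

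This paper determines how far any method can go, for the uniform random design with Gaussian errors used in their Section 5.2.1. We show that:

(i) for jump-preserving estimators, the product of the two parts of their local criterion, each averaged over the jump location, is asymptotically at least $3\sigma^4/(8n^2)$;

(ii) for windows of length $o(n^{-1/5})$, the exact constant for each jump size and the full curve of optimal bias–variance pairs can be found;

(iii) every point of that curve is attained by a weighted combination of two one-sided linear fits.

Direct methods go back to McDonald and Owen (1986), and the immediate predecessor of the three-fit rule is Qiu (2003). For indirect methods see Müller (1992) and Gijbels, Hall and Kneip (1999), and for adaptive windows see Spokoiny (1998). The rate $1/n$ for locating a jump, and the efficiency of Bayes procedures for that purpose, are classical (Ibragimov and Has'minskii, 1981; Korostelev and Tsybakov, 1993). Such optimality results concern the total risk. They do not say how small one part of it can be made at the expense of the other.

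The closest work on that question is by Low (1995) and Derumigny and Schmidt-Hieber (2023). Low derived the trade-off for functionals in Gaussian white noise from the Cramér–Rao inequality. Derumigny and Schmidt-Hieber developed general change-of-expectation inequalities and applied them to white noise, support boundary and sparse models. Their infinitesimal bound (Lemma 2.3 of the arXiv version) requires the Hellinger distance to be Lipschitz in the parameter. For a jump location, that distance is of the order of the square root of the displacement. We show that an inequality of Cramér–Rao form nevertheless holds after integration over the location, and we compute its best constant. To our knowledge, neither this inequality nor the frontier at a jump was known.

Several ingredients of the proofs are borrowed. Testing an estimator against mixtures of likelihood ratios is the idea of Barankin (1949). The invariance argument in Lemma A.1 goes back to Pitman (1939). Moment recursions for exponential functionals are surveyed by Bertoin and Yor (2005), and difference equations for moments were used for a change-point by Rubin and Song (1995). Semigroups with an exponential potential were used by Monthus and Le Doussal (2002), among others, to study Gibbs measures in a Brownian environment.

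Section 2 introduces the model, the Cramér–Rao inequality and the estimators. Section 3 states the lower bounds and their attainment. Section 4 draws consequences for the local mean integrated squared error and for the variance peak. The proofs are in the Appendix.

## 2 Estimation procedures

We first solve the problem in a limit experiment. The solution then tells us which estimators to use.

### 2.1 Model and preliminary results

We observe
$$Y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where the $X_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are standard normal, and all these variables are independent. Let $\mathcal C$ be the class of right-continuous functions with finitely many jumps, all in $(0,1)$, and a bounded second derivative on each of the resulting pieces. For a jump of size $d\ne0$ at $s$, put $\theta=|d|/\sigma$ and
$$B_{n,s}=\int_{s-b_n}^{s+b_n}\{E\widehat f(x)-f(x)\}^2dx,\qquad V_{n,s}=\int_{s-b_n}^{s+b_n}\operatorname{Var}\widehat f(x)\,dx. \tag{2.2}$$
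Their sum is the criterion $\mathrm{MISE}_s$ of Gijbels, Lambert and Qiu (2004, equation (4.1)). They take $b_n=0.05$ and also suggest half the bandwidth. Windows are always assumed to lie in $[0,1]$.

Write $H(t)=1\{t\ge0\}$, let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and let $\mathcal Fg(\omega)=\int e^{-i\omega t}g(t)dt$.

On the scale $1/n$, the data near a jump are described by the following *limit experiment*. Under $P_t$, $t\in\mathbb R$, we observe a Poisson process of rate one on the line, and a point at $u$ carries an independent $N(\theta H(u-t),1)$ mark. The measures $P_t$ are mutually equivalent.

Under $P_0$, the likelihood ratio $Z(t)=dP_t/dP_0$ is a product of independent factors, one for each point between $0$ and $t$. Each factor is distributed as
$$L=\exp(\theta\eta-\theta^2/2),\qquad \eta\sim N(0,1).$$
By the law of large numbers, $\int Z<\infty$ almost surely. The posterior density for a flat prior, its mean, and the transform of that mean are
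$$p(t)=\frac{Z(t)}{\int Z},\qquad \rho(t)=E_0p(t),\qquad a(\omega)=\mathcal F\rho(\omega).$$
The density $\rho$ is even. The constant that governs our results is
$$\kappa(\theta)=\theta^2-2E[W\coth W]+2e^{-\theta^2/4}E\Big[\frac W{\sinh W}\Big],\qquad W\sim N(0,\theta^2/2). \tag{2.3}$$

**Proposition 2.1** *There is a probability measure $\mu$ on $[r_0,\infty)$, where $r_0=1-e^{-\theta^2/8}$, such that*
$$\rho(t)=\int\frac r2e^{-r|t|}\mu(dr),\qquad \int r^2\mu(dr)=\kappa(\theta).$$
*Moreover, $0<\kappa(\theta)<\theta^4/6$ for all $\theta>0$, and $\kappa(\theta)/\theta^4\to1/6$ as $\theta\to0$.*

Put
$$\tau^2=\int r^{-2}\mu(dr)=\frac12\int t^2\rho(t)dt,\qquad k(\omega)=\frac{1-a(\omega)}{\omega^2a(\omega)}.$$
By Proposition 2.1, $a(\omega)=\int r^2(r^2+\omega^2)^{-1}\mu(dr)$. The integrand is concave in $r^2$ and convex in $r^{-2}$. Jensen's inequality and monotone convergence therefore give
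$$\frac1\kappa\le k(\omega)\le\tau^2,\qquad \lim_{|\omega|\to\infty}k(\omega)=\frac1\kappa,\qquad\lim_{\omega\to0}k(\omega)=\tau^2. \tag{2.4}$$
For a locally absolutely continuous $g$ with $g'\in L^2$, define
$$\nu(g)=\frac1{2\pi}\int k(\omega)|\mathcal Fg'(\omega)|^2d\omega .$$

The next result is the integrated Cramér–Rao inequality. In it, $\kappa$ takes the place of the Fisher information.

**Proposition 2.2** *Let $T$ be a possibly randomized statistic in the limit experiment with $\int E_tT^2dt<\infty$. Then $t\mapsto E_tT$ agrees almost everywhere with a locally absolutely continuous function $g$, and*
$$\int\operatorname{Var}_tT\,dt\ \ge\ \nu(g)\ \ge\ \frac1{\kappa(\theta)}\int g'(t)^2dt. \tag{2.5}$$
*The constant $1/\kappa(\theta)$ between the outer terms is the best possible.*

The mean of a curve estimator near a jump is a blurred version of $H$. Accordingly, let $\mathcal G$ be the set of locally absolutely continuous $g$ with $g-H\in L^2$ and $g'\in L^2$, and put $\beta(g)=\|g-H\|^2$. For $\lambda>0$ define
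$$\beta_\lambda=\frac1{2\pi}\int\frac{\lambda^2k(\omega)^2\omega^2}{\{1+\lambda k(\omega)\omega^2\}^2}d\omega,\qquad \nu_\lambda=\frac1{2\pi}\int\frac{k(\omega)}{\{1+\lambda k(\omega)\omega^2\}^2}d\omega. \tag{2.6}$$

**Proposition 2.3** *(i) Every $g\in\mathcal G$ satisfies $\beta(g)\nu(g)\ge1/(16\kappa)$.*

*(ii) The minimum of $\beta+\lambda\nu$ over $\mathcal G$ is attained at a function $g_\lambda$ with $\beta(g_\lambda)=\beta_\lambda$ and $\nu(g_\lambda)=\nu_\lambda$.*

*(iii) As $\lambda$ varies, $\beta_\lambda$ takes every positive value, and*
$$\frac1{16\kappa}\le\beta_\lambda\nu_\lambda\le\frac{\tau^2}{16}.$$
*The product tends to the lower bound as $\lambda\to0$ and to the upper bound as $\lambda\to\infty$.*

### 2.2 Estimation procedures

Fix $\lambda>0$. Define a real function $\psi_{\lambda,\theta}$ by
$$\mathcal F(\psi_{\lambda,\theta}-H)(\omega)=\frac{\Gamma(\omega)-1}{i\omega},\qquad \Gamma=\frac1{a+\lambda(1-a)}. \tag{2.7}$$
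This transform is square integrable, because $|\Gamma-1|\le C_\lambda\min(1,\tau^2\omega^2)$.

Suppose that $b_n=o(n^{-1/5})$. Choose integers $m=m_n$ with
$$n/\ln n\le m=o(n),\qquad nb_nm^{-4/5}\to0, \tag{2.8}$$
and let $h=m^{-1/5}$. The first $m$ observations form a pilot sample. The estimator $\widehat f_\lambda$ is computed in three steps.

*Step 1.* Divide $[0,1]$ into $\lceil\sqrt n\rceil$ bins of equal length $\Delta$. Let $\widehat\sigma^2$ be the within-bin sum of squares of the pilot responses, divided by $m$. Flag a bin if the pilot means of its two neighbours differ by more than $1/\ln n$. Extend each maximal run of flagged bins by one bin on each side, to obtain an interval $J=[\alpha_1,\alpha_2]$.

*Step 2.* For each such $J$, fit least squares lines $\ell_-$ and $\ell_+$ to the pilot data in $[\alpha_1-h,\alpha_1]$ and $[\alpha_2,\alpha_2+h]$ respectively. Put $\widehat\theta=|\ell_+(\alpha_1)-\ell_-(\alpha_1)|/\widehat\sigma$.

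*Step 3.* Let $\widehat p$ be the probability density on $J$ with
$$\widehat p(t)\propto\exp\Big(-\frac1{2\widehat\sigma^2}\sum_{i>m,\ X_i\in J}\big[Y_i-\ell_-(X_i)1\{X_i<t\}-\ell_+(X_i)1\{X_i\ge t\}\big]^2\Big).$$
For $x$ within distance $h/2$ of $J$, set
$$\widehat f_\lambda(x)=\ell_-(x)+\{\ell_+(x)-\ell_-(x)\}\int_J\psi_{\lambda,\widehat\theta}\big(n(x-t)\big)\widehat p(t)\,dt. \tag{2.9}$$

At all other points, use the conventional local linear estimator. Use the value zero wherever the construction is undefined or ambiguous, and truncate the final result to $[-n,n]$.

## 3 Lower bounds and their attainment

At a single function $f$ no lower bound is possible, since an estimator may guess $f$. We therefore let the jump location vary. Fix $d\ne0$, a function $f_0$ with bounded second derivative, and a closed interval $I\subset(0,1)$ of positive length. For the family
$$f_s(x)=f_0(x)+dH(x-s),\qquad s\in I, \tag{3.1}$$
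let $B_n$ and $V_n$ be the averages over $s\in I$ of $B_{n,s}$ and $V_{n,s}$. Lower bounds for these averages also bound the suprema over $I$.

We allow any estimator with $B_n+V_n<\infty$. It may use $f_0$, $d$ and $\sigma$, and its tuning parameters may depend on the data in any way.

**Theorem 3.1** *Assume (2.1), (3.1) and $nb_n\to\infty$.*

*(i) If $B_n=o(b_n)$, then*
$$\liminf_{n\to\infty}n^2B_nV_n\ \ge\ \frac{d^4}{16\,\kappa(|d|/\sigma)}\ >\ \frac38\sigma^4. \tag{3.2}$$

*(ii) For every $\lambda>0$,*
$$\liminf_{n\to\infty}n(B_n+\lambda V_n)\ge d^2(\beta_\lambda+\lambda\nu_\lambda).$$

The condition $B_n=o(b_n)$ is a weak form of jump preservation: the average squared bias in the window tends to zero. It cannot be omitted, because a nonrandom estimator has $V_n=0$.

**Theorem 3.2** *Assume (2.1), $nb_n\to\infty$ and $b_n=o(n^{-1/5})$, and fix $\lambda>0$. For every $f\in\mathcal C$, every $\sigma>0$ and every jump of $f$, with location $s$ and size $d$, the estimator $\widehat f_\lambda$ satisfies*
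$$nB_{n,s}\to d^2\beta_\lambda,\qquad nV_{n,s}\to d^2\nu_\lambda,$$
*where $\beta_\lambda$ and $\nu_\lambda$ are evaluated at $\theta=|d|/\sigma$. For the family (3.1), the convergence is uniform in $s\in I$.*

For these windows, the curve $\{(d^2\beta_\lambda,d^2\nu_\lambda):\lambda>0\}$ is therefore the exact frontier for $(nB_n,nV_n)$. Every point on it is attained, and $\limsup nB_n\le d^2\beta_\lambda$ forces $\liminf nV_n\ge d^2\nu_\lambda$.

Letting $\lambda\to0$ shows that the first constant in (3.2) is the best possible for each $d$ and $\sigma$. Letting $d/\sigma\to0$ afterwards shows that $3/8$ is the best constant valid for all jump sizes.

## 4 Error criteria and choice of the procedure parameter

### 4.1 The parameter $\lambda$

The parameter $\lambda$ is the price of variance relative to squared bias. By (2.4) and (2.6), $\beta_\lambda$ is of order $\lambda^{1/2}$ and $\nu_\lambda$ is of order $\lambda^{-1/2}$. The integrated squared bias can thus be made an arbitrarily small multiple of $1/n$, which is the mean spacing of the design. The integrated variance then grows in inverse proportion.

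The other end of the frontier involves a known constant. By Lemma A.1, $\tau^2$ is the mean squared error of the posterior mean of the location. As $\theta\to0$, $\theta^4\tau^2\to16\zeta(3)$ (Dachian and Negri, 2011), the value of the limit being due to Rubin and Song (1995). Hence, in the limit of small jumps, the product $n^2B_nV_n$ along the frontier runs between
$$\tfrac38\sigma^4\quad\text{and}\quad\zeta(3)\sigma^4\approx1.202\,\sigma^4 .$$

The choice $\lambda=1$ corresponds to $\mathrm{MISE}_s$. In that case $\psi_{1,\theta}=H$, and the optimal constant has a simple form.

**Proposition 4.1** *Let $\xi$ have density $(\pi/2)\cosh^{-2}(\pi x)$ on $\mathbb R$, and let $Q=(1+4\xi^2)/8$. Then*
$$d^2(\beta_1+\nu_1)=2\sigma^2E\Big[\frac{\theta^2Q}{1-e^{-\theta^2Q}}\Big]\ \ge\ 2\sigma^2+\frac{d^2}6 .$$

### 4.2 The variance peak

Let $v_n$ be the supremum of $\operatorname{Var}\widehat f(x)$ over the family (3.1) and over $|x-s|\le b_n$.

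**Corollary 4.2** *Assume (2.1) and (3.1). If $B_n\le c_n$, where $1/n\le c_n=o(b_n)$, then $\liminf(nc_n)^2v_n>0$.*

Take a fixed window, and an estimator whose mean integrated squared error is $O(n^{-4/5})$ uniformly over (3.1). By the corollary, $v_n$ is at least of order $n^{-2/5}$. The variance of the optimally tuned conventional estimator of a smooth curve is of order $n^{-4/5}$. A variance peak is therefore unavoidable for an estimator that keeps the usual rate, whether or not it selects among several fits.

All these results concern model (2.1). An equally spaced design leads to a different limit experiment and is not covered.

## Appendix

We begin with two lemmas on the limit experiment. Under $P_0$, the variables
$$A=\int_0^\infty Z(t)dt,\qquad A'=\int_{-\infty}^0Z(t)dt$$
are independent and identically distributed. Below, $L$ and $L'$ are independent copies of the likelihood factor, independent of $(A,A')$.

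Splitting at the first point to the right of zero gives
$$A\overset{d}{=}\mathcal E+LA, \tag{A.1}$$
where $\mathcal E$ is an independent standard exponential variable. Thus $EA^{-1/2}<\infty$. Expanding $A$ over successive spacings and using $EL^{1/2}=e^{-\theta^2/8}<1$ shows that $EA^{1/2}<\infty$. Integration by parts in $\mathcal E$ then gives
$$E\chi(A)-E\chi(LA)=E\chi'(A) \tag{A.2}$$
for $\chi(x)=\ln(x+c)$ with $c>0$, and for $\chi(x)=x^z$ with $\operatorname{Re}z=1/2$.

**Lemma A.1** *Under $P_0$, the ratio $A'/(A+A')$ is uniform on $[0,1]$. Also,*
$$E_0|\mathcal Fp(\omega)|^2=a(\omega),\qquad E_0\Big(\int tp(t)dt\Big)^2=\frac12\int t^2\rho(t)dt .$$

**Proof:** Let $\Phi$ be a bounded or nonnegative functional of a density. We have $p(t)=p(0)Z(t)$, and the law of $p$ under $P_t$ is that of $p(\cdot-t)$ under $P_0$. Hence
$$E_0\Phi(p)=\int E_0[\Phi(p)p(0)Z(t)]dt=\int E_t[\Phi(p)p(0)]dt=E_0\int\Phi(p(t+\cdot))p(t)dt .$$
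For $\Phi(p)=\varphi(\int_{-\infty}^0p)$, the last integral equals $\int_0^1\varphi$. This proves the first claim. The choice $\Phi(p)=\mathcal Fp(\omega)$ proves the second.

The choice $\Phi(p)=(\int tp)^2$ shows that the squared posterior mean and the posterior variance have the same expectation. These two expectations add up to $\int t^2\rho$. □

**Lemma A.2** *Let $\Lambda(c)=\ln c/(c-1)$, with $\Lambda(1)=1$. For $c>0$,*
$$G(c):=E\frac1{A+cA'}=\Lambda(c)-E\Lambda(c/L').$$

**Proof:** Put $R=A/A'$. By Lemma A.1, $P(R>r)=1/(1+r)$, so
$$E\ln(1+R/c)=\int_0^\infty\frac{dr}{(c+r)(1+r)}=\Lambda(c).$$
Apply (A.2), conditionally on $A'$, to $\chi(x)=\ln(x+cA')$. This gives $G(c)=E\ln(1+R/c)-E\ln(1+L'R/c)$. □

**Proof of Proposition 2.1.**

*Part One: the mixture representation.* Let $\phi(y)=Ee^{-yA}$ and $v(x)=e^{x/2}\phi(e^x)$. Then $G(c)=\int_0^\infty\phi(y)\phi(cy)dy$, and in particular $\|v\|^2=G(1)<\infty$.

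For $t\ge0$, write $A=\int_0^tZ+Z(t)A''$, where $A''$ is a copy of $A$ independent of the points to the left of $t$. Insert this into
$$p(t)=Z(t)\int e^x\exp\{-e^x(A+A')\}dx$$
and take expectations. We obtain $\rho(t)=\langle v,S_tv\rangle$, where
$$S_tu(x)=E_0\Big[Z(t)^{1/2}\exp\Big(-e^x\int_0^tZ\Big)u(x+\ln Z(t))\Big].$$
Since $\ln Z$ has stationary independent increments on $[0,\infty)$, the operators $S_t$ form a semigroup.

Let $M_t$ be multiplication by $\exp(-te^x)$, and let
$$Ku(x)=E[L^{1/2}u(x+\ln L)]=e^{-\theta^2/8}Eu(x+\theta\eta).$$
Both operators are self-adjoint on $L^2$, with $\|M_t\|\le1$ and $\|K\|\le e^{-\theta^2/8}$. Conditioning on the points in $[0,t]$ gives
$$S_t=e^{-t}\Big\{M_t+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<t}M_{t_1}KM_{t_2-t_1}K\cdots KM_{t-t_j}\,dt_1\cdots dt_j\Big\}. \tag{A.3}$$
Reversing time in each integral shows that $S_t$ is self-adjoint. The expansion also shows that the semigroup is strongly continuous and that $\|S_t\|\le e^{-r_0t}$.

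By the spectral theorem, $\rho(t)=\int e^{-r|t|}\mu_0(dr)$ for a finite positive measure $\mu_0$ on $[r_0,\infty)$. Since $\int\rho=1$, the measure $\mu(dr)=2r^{-1}\mu_0(dr)$ has total mass one.

*Part Two: the second moment.* By monotone convergence and (A.3),
$$\frac12\int r^2\mu(dr)=\lim_{t\downarrow0}\frac{\rho(0)-\rho(t)}t=\int(1+e^x)v(x)^2dx-\langle v,Kv\rangle .$$
The first term on the right is $\int_0^\infty(1+y)\phi(y)^2dy$. By (A.1), $(1+y)\phi(y)=E\phi(yL)$, so this term equals $EG(L)$. The second term equals $E[LG(L)]$. Both are finite, because $G\le\Lambda$.

Since $(1-L)\Lambda(L)=-\ln L$, Lemma A.2 yields
$$\int r^2\mu(dr)=2E[(1-L)G(L)]=\theta^2-2E\Lambda(L/L')+2E[L\Lambda(L/L')].$$
The variable $W=\frac12\ln(L/L')$ is $N(0,\theta^2/2)$ and is independent of $LL'$. Furthermore,
$$\Lambda(L/L')=W\coth W-W,\qquad L\Lambda(L/L')=\sqrt{LL'}\,\frac W{\sinh W}.$$
As $E\sqrt{LL'}=e^{-\theta^2/4}$, the second moment of $\mu$ equals (2.3). In particular, $\kappa>0$.

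*Part Three: the upper bound.* The expansion $x\coth x=1+2\sum_{j\ge1}x^2/(x^2+j^2\pi^2)$ gives
$$0\le x\coth x-(1+x^2/3-x^4/45)\le Cx^6 .$$
Therefore $E[W\coth W]\ge1+\theta^2/6-\theta^4/60$.

The logistic variable $\xi$ of Proposition 4.1 satisfies $E\cos(2\xi x)=x/\sinh x$, $E\xi^2=1/12$ and $E\xi^4=7/240$. It follows that $EQ=1/6$, $EQ^2=1/30$ and
$$e^{-\theta^2/4}E[W/\sinh W]=Ee^{-2\theta^2Q}<1-\theta^2/3+\theta^4/15 .$$
Substitution in (2.3) gives $\kappa<\theta^4/30+2\theta^4/15=\theta^4/6$. Both bounds have error $O(\theta^6)$, which proves the limit as $\theta\to0$. □

**Proof of Proposition 2.2.** Put $g(t)=E_tT$, so that $g\in L^2$. For real $\chi\in L^2$, let $T_\chi=\int\chi p$. Translation invariance, Plancherel's identity and Lemma A.1 give
$$\int E_tT_\chi^2dt=E_0\int\Big(\int\chi(t+u)p(u)du\Big)^2dt=\frac1{2\pi}\int a|\mathcal F\chi|^2. \tag{A.4}$$
By Fubini's theorem,
$$\int g\chi=E_0\Big[T\int\chi Z\Big]=E_0\Big[TT_\chi\int Z\Big]=\int E_t[TT_\chi]dt .$$
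Choose $\mathcal F\chi=a^{-1}\mathcal Fg\,1\{|\omega|\le N\}$, apply the Cauchy–Schwarz inequality, and let $N\to\infty$. This gives $\int E_tT^2dt\ge(2\pi)^{-1}\int|\mathcal Fg|^2/a$. Subtracting $\|g\|^2$, we find
$$\int\operatorname{Var}_tT\,dt\ge\frac1{2\pi}\int k(\omega)\omega^2|\mathcal Fg(\omega)|^2d\omega .$$
Together with (2.4), this proves the regularity of $g$ and (2.5).

For $T=T_\chi$ we have $g=\rho*\chi$, and (A.4) shows that the first inequality in (2.5) is an equality. Take $\mathcal F\chi=1\{N\le|\omega|\le N+1\}$ and let $N\to\infty$. Since $k(\omega)\to1/\kappa$, the constant is sharp. □

**Proof of Proposition 2.3.** For $g\in\mathcal G$, integrate the derivative of $(g-H)^2$ on each half-line. This gives
$$\tfrac12\le g(0)^2+\{1-g(0)\}^2\le2\|g-H\|\,\|g'\| .$$
Since $\nu(g)\ge\|g'\|^2/\kappa$, part (i) follows.

With $\gamma=\mathcal Fg'$ we have $\mathcal F(g-H)=(\gamma-1)/(i\omega)$. Hence
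$$\beta(g)+\lambda\nu(g)=\frac1{2\pi}\int\Big\{\frac{|1-\gamma|^2}{\omega^2}+\lambda k|\gamma|^2\Big\}d\omega .$$
The integrand is minimized by $\gamma_\lambda=(1+\lambda k\omega^2)^{-1}$. By (2.4), this corresponds to a function $g_\lambda\in\mathcal G$, which proves (ii).

For (iii), substitute $\omega=z/\sqrt\lambda$ in (2.6). For a constant $k_0>0$,
$$\frac1{2\pi}\int\frac{k_0^2z^2\,dz}{(1+k_0z^2)^2}=\frac{\sqrt{k_0}}4=\frac1{2\pi}\int\frac{k_0\,dz}{(1+k_0z^2)^2}.$$
By (2.4) and dominated convergence, both $\lambda^{-1/2}\beta_\lambda$ and $\lambda^{1/2}\nu_\lambda$ tend to $1/(4\sqrt\kappa)$ as $\lambda\to0$, and to $\tau/4$ as $\lambda\to\infty$. Since $\beta_\lambda$ is continuous in $\lambda$, it takes every positive value.

Finally, let $g$ be the centred Laplace distribution function whose scale is chosen so that $\beta(g)=\beta_\lambda$. It satisfies $\beta(g)\|g'\|^2=1/16$. By (ii) and (2.4), $\nu_\lambda\le\nu(g)\le\tau^2/(16\beta_\lambda)$. □

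**Proof of Theorem 3.1.** Shrinking the window decreases both $B_n$ and $V_n$. We may therefore assume that $b_n\to0$, shrinking slowly enough to preserve the hypotheses.

Fix $\epsilon>0$, and put $n'=(1+2\epsilon)n$ and $b=n'b_n$. Let $I_n$ be the set of $x$ with $[x-b_n,x+b_n]\subset I$. For $x\in I_n$ define
$$B(x)=\frac{n'}{d^2}\int_{x-b_n}^{x+b_n}\{E_{f_s}\widehat f(x)-f_s(x)\}^2ds,\qquad V(x)=\frac{n'}{d^2}\int_{x-b_n}^{x+b_n}\operatorname{Var}_{f_s}\widehat f(x)\,ds .$$
Both are finite for almost every $x$. Fix such an $x$, write $B=B(x)$ and $V=V(x)$, and put $U=B+V+b$.

For large $n$, we shall construct $g^*\in\mathcal G$ with
$$\beta(g^*)\le(1+C/b)B,\qquad \sqrt{\nu(g^*)}\le(1+C/b)\sqrt V+C\sqrt{b+B}/b. \tag{A.5}$$
In this proof, $C$ depends only on $\epsilon$ and $\theta$.

*Part One: embedding the sample.* In the limit experiment, label each point independently as *main*, with probability $(1+\epsilon)/(1+2\epsilon)$, or else as *auxiliary*. Map a main point at $u$ with mark $y$ to
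$$X=x+u/n',\qquad Y=f_0(X)+\sigma\operatorname{sign}(d)\,y,$$
keeping only those with $X\in[0,1]$. Under $P_t$ with $|t|\le b$, this gives a sample from (2.1) with $f=f_{x+t/n'}$. Its size is Poisson with mean $(1+\epsilon)n$. The probability $q$ that the size is at least $n$ is exponentially close to one, so $1-q\le C/b^2$.

If the size is at least $n$, draw $n$ of these observations in random order, compute $\widehat f(x)$, and set
$$T=q^{-1}\big[1-\{\widehat f(x)-f_0(x)\}/d\big].$$
Otherwise set $T=0$. With $g(t)=E_tT$, we have $\int_{-b}^b(g-H)^2=B$ and
$$\int_{-b}^b\operatorname{Var}_tT\,dt=\frac Vq+\frac{1-q}q\int_{-b}^bg^2\le V+\frac{CU}{b^2},\qquad\int_{-b}^bE_tT^2dt\le CU. \tag{A.6}$$

*Part Two: localization.* By Markov's inequality, we can choose $c\in[b/2,b]$ such that both
$$(g-H)^2(c)+(g-H)^2(-c)\le5B/b,\qquad E_cT^2+E_{-c}T^2\le CU/b. \tag{A.7}$$
The main points outside $[-c,c]$ are independent of those inside, and their law is the same for all $|t|\le c$. Integrate these outside points and the random draw out of $T$, and call the result $T_c$.

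For $|t|\le c$, this keeps the mean and does not increase the variance. For $t>c$ the law of $T_c$ is the same as under $P_c$, and for $t<-c$ it is the same as under $P_{-c}$. Put $g_c(t)=E_tT_c$.

Let $\widehat t$ be a draw from the posterior based on the auxiliary points alone. It is independent of $T_c$. The law of $\widehat t-t$ under $P_t$ does not depend on $t$, and it has a finite second moment by Proposition 2.1. Put
$$w(y)=(1-4|y|/b)_+,\qquad \bar w(t)=E_tw(\widehat t).$$
The Lipschitz property of $w$, Young's inequality and Chebyshev's inequality give
$$\bar w(0)\ge1-\frac Cb,\qquad \operatorname{Var}_tw(\widehat t)\le\frac C{b^2},\qquad\|\bar w'\|^2\le\frac8b,\qquad\int_{|t|>b/2}E_tw(\widehat t)^2dt\le\frac Cb. \tag{A.8}$$

The statistic $\widetilde T=w(\widehat t)T_c$ has mean $\bar wg_c$. For $|t|\le c$, independence gives
$$\operatorname{Var}_t\widetilde T\le\operatorname{Var}_tT+Cg(t)^2/b^2 .$$
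By (A.7) and (A.8), $\int_{|t|>c}E_t\widetilde T^2dt\le CU/b^2$. Proposition 2.2 therefore applies to $\widetilde T$, and with (A.6) it yields
$$\nu(\bar wg_c)\le V+CU/b^2 .$$

Now define, almost everywhere,
$$g^*=H+\frac{\bar w\,(g_c-H)}{\bar w(0)}=\frac{\bar wg_c}{\bar w(0)}+H\Big(1-\frac{\bar w}{\bar w(0)}\Big).$$
The first expression, with (A.7) and (A.8), gives the first bound in (A.5). In the second expression, the last term is continuous at zero, and its derivative has squared norm at most $C/b$. Thus $g^*\in\mathcal G$. Since $\sqrt\nu$ is a seminorm and $\nu(u)\le\tau^2\|u'\|^2$, the second bound in (A.5) follows.

*Part Three: averaging.* Proposition 2.3 and (A.5) imply
$$\frac1{4\sqrt\kappa}\le(1+C/b)\sqrt{B(x)V(x)}+C\sqrt{B(x)/b}+CB(x)/b, \tag{A.9}$$
$$\beta_\lambda+\lambda\nu_\lambda\le(1+C_\lambda b^{-1/2})\{B(x)+\lambda V(x)\}+C_\lambda b^{-1/2}. \tag{A.10}$$
By Fubini's theorem, the averages of $B(x)$ and $V(x)$ over $I_n$ are at most $(1+o(1))n'B_n/d^2$ and $(1+o(1))n'V_n/d^2$.

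Average (A.9) over $I_n$ and use the Cauchy–Schwarz inequality. If $B_n=o(b_n)$, the last two terms vanish in the limit, so
$$\liminf(1+2\epsilon)^2n^2B_nV_n\ge d^4/(16\kappa).$$
Letting $\epsilon\to0$ and using $\kappa<\theta^4/6$ proves (i). Averaging (A.10) in the same way proves (ii). The argument also applies along any subsequence. □

**Proof of Theorem 3.2.** For the family (3.1), all constants below are uniform in $s$, and $s$ may vary with $n$. This gives the asserted uniformity. We call an event *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$.

*Part One: the pilot.* By binomial and Gaussian tail bounds, it is overwhelming that every bin holds between $m\Delta/2$ and $2m\Delta$ pilot points, and that every bin average of the errors is at most $1/(4\ln n)$ in absolute value.

On this event, for large $n$, each bin containing a jump is flagged, and every flagged bin is such a bin or a neighbour of one. Hence the intervals $J$ correspond one-to-one to the jumps. The interval containing $s$ is one of at most four nonrandom intervals, and both of its ends are at a distance between $\Delta$ and $3\Delta$ from $s$.

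Given such bin counts, the within-bin sum of squares of the values $f(X_i)$ is $O(m\Delta)$. That of the errors is $\sigma^2$ times a chi-squared variable with $m-\lceil\sqrt n\rceil$ degrees of freedom. So $|\widehat\sigma-\sigma|\le\delta$ is overwhelming for every fixed $\delta>0$.

Let $f_-$ and $f_+$ be the two branches of $f$, each continued across $s$ by its tangent line. Put
$$\delta_n=\max_\pm\sup_{|x-s|\le h}|\ell_\pm(x)-f_\pm(x)| .$$
The bin counts ensure that the rescaled least squares design matrices have eigenvalues bounded above and away from zero. For each of the four possible intervals, conditionally on the design, the fitted lines therefore have bias $O(h^2)$ and Gaussian errors of variance $O(1/(mh))$.

Summing over the four possibilities, we obtain an overwhelming event $\Omega_n$, determined by the pilot, on which all the preceding properties hold, $\delta_n\le\delta$, and
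$$E[\delta_n^2;\Omega_n]=O(m^{-4/5}). \tag{A.11}$$

*Part Two: the posterior.* We work on $\Omega_n$. Put $u_i=n(X_i-s)$ and $p_n(t)=n^{-1}\widehat p(s+t/n)$. Then $p_n=Z_n/\int Z_n$, where $Z_n$ vanishes outside $n(J-s)$. Inside that interval, $Z_n(t)$ is the product, over the $i>m$ with $u_i$ between $0$ and $t$, of factors $L_{n,i}$ given by
$$\ln L_{n,i}=-\operatorname{sign}(u_i)\,\frac{\ell_+(X_i)-\ell_-(X_i)}{\widehat\sigma^2}\Big\{Y_i-\frac{\ell_+(X_i)+\ell_-(X_i)}2\Big\}.$$
This is an affine function of $\varepsilon_i$. Its coefficients differ from $-\theta^2/2$ and $\pm\theta$ by $O(\delta_n+|\widehat\sigma-\sigma|+\Delta)$. If $\delta$ is small enough, the conditional mean of $L_{n,i}^{1/2}$, given the pilot and $X_i$, is at most $1-c$ for some $c>0$.

Let $j\ge0$ be an integer in $n(J-s)$. On $[j,j+1]$, the function $Z_n^{1/2}$ is bounded by a product of factors that are independent given the pilot. The $i$th factor is $L_{n,i}^{1/2}$ if $0\le u_i<j$, it is $1+L_{n,i}^{1/2}$ if $j\le u_i<j+1$ and $X_i\in J$, and it is $1$ otherwise. Hence, given the pilot,
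$$E\sup_{[j,j+1]}Z_n^{1/2}\le(1-cj/n+1/n)^{n-m}\le e^{1-cj/2}.$$
The same bound holds to the left of zero.

Also $\int Z_n\ge D$, where $D$ is the smaller of $1$ and the first positive $u_i$ with $i>m$. Since $P(D<y)\le y$, we have $ED^{-1/2}\le2$. By the Cauchy–Schwarz inequality and subadditivity of the square root,
$$E\int_{|t|>N}p_n\le E\Big(D^{-1}\int_{|t|>N}Z_n\Big)^{1/4}\le Ce^{-c'N}. \tag{A.12}$$

On a fixed interval $[-N,N]$, the marked points $(u_i,\varepsilon_i)$, $i>m$, converge in total variation to a Poisson process of rate one with standard normal marks. The coefficients of $\ln L_{n,i}$ converge in probability, uniformly in $i$. Thus $Z_n\to Z$ in distribution in $L^1[-N,N]$.

Together with (A.12), this shows that $p_n\to p$ in distribution for the norm $\int(1+|t|)|\cdot|\,dt$. By (A.12), $E\int t^2p_n$ is bounded.

*Part Three: bias and variance.* Write $\psi=\psi_{\lambda,\theta}$, and define
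$$e_n(u)=d^{-1}(\widehat f_\lambda-f)(s+u/n)1\{|u|\le nb_n\},\qquad e=\psi*p-H .$$
We claim that $e_n\to e$ in distribution in $L^2$, and that $\|e_n\|^2$ is uniformly integrable. The complement of $\Omega_n$ is negligible, because the truncation gives $\|e_n\|^2=O(n^3)$.

On $\Omega_n$, before truncation and inside the window,
$$d\,e_n=(\ell_+-\ell_-)(\psi_{\lambda,\widehat\theta}*p_n-H)+\big[(\ell_--f_-)(1-H)+(\ell_+-f_+)H\big],$$
where the lines and branches are evaluated at $s+u/n$. The bracket has squared norm at most $2nb_n\delta_n^2$. Its expectation tends to zero by (A.11) and (2.8). The factor $(\ell_+-\ell_-)/d$ is bounded, and it tends to one in probability, uniformly on the window.

We may replace $\widehat\theta$ by $\theta$. Indeed, if the Poisson points and the normal variables are held fixed, then $Z$ is almost surely $L^1$-continuous in $\theta$, by the law of large numbers and dominated convergence. So $a(\omega)$ is continuous in $\theta$. The bound following (2.7), with $\tau\le1/r_0$, now shows that $\psi_{\lambda,\theta}-H$ is $L^2$-continuous in $\theta$. Therefore
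$$\|(\psi_{\lambda,\widehat\theta}-\psi)*p_n\|\le\|\psi_{\lambda,\widehat\theta}-\psi\|$$
is bounded on $\Omega_n$ and tends to zero in probability.

For probability densities $p_1$ and $p_2$ with finite first moments,
$$\|\psi*(p_1-p_2)\|\le\|\psi-H\|\int|p_1-p_2|+\Big(\int|t||p_1-p_2|\Big)^{1/2},$$
$$\|\psi*p_1-H\|\le\|\psi-H\|+\Big(\int|t|p_1\Big)^{1/2}.$$
With Part Two, these inequalities prove the claim before truncation. Truncation clips $e_n$ at levels tending to $\pm\infty$. It is a contraction of $L^2$ that fixes zero and converges strongly to the identity, so the claim is unaffected.

By Skorokhod's representation and uniform integrability,
$$nB_{n,s}\to d^2\|E_0e\|^2,\qquad nV_{n,s}\to d^2E_0\|e-E_0e\|^2 .$$
By (2.7), $\mathcal Fe=(\Gamma\mathcal Fp-1)/(i\omega)$. Lemma A.1 shows that $\mathcal Fp$ has mean $a$ and variance $a-a^2$. Since $a\Gamma=\gamma_\lambda$,
$$\|E_0e\|^2=\frac1{2\pi}\int\frac{(1-\gamma_\lambda)^2}{\omega^2}=\beta_\lambda,\qquad E_0\|e-E_0e\|^2=\frac1{2\pi}\int\frac{\Gamma^2(a-a^2)}{\omega^2}=\frac1{2\pi}\int k\gamma_\lambda^2=\nu_\lambda .$$
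This completes the proof. □

**Proof of Proposition 4.1.** By (2.6),
$$\beta_1+\nu_1=\frac1{2\pi}\int\frac{1-a}{\omega^2}d\omega=\int_0^\infty t\rho(t)dt=\int_0^\infty E_{-t}\Big[\int_0^\infty p\Big]dt=E_0\frac{AA'}{A+A'}.$$
Put $z=1/2+iy$. The identity $1/\cosh(u/2)=\int e^{iuy}/\cosh(\pi y)\,dy$ gives
$$E_0\frac{AA'}{A+A'}=\int\frac{EA^z\,EA^{1-z}}{2\cosh\pi y}dy .$$
By (A.2), $(1-EL^z)EA^z=zEA^{z-1}$, where $EL^z=\exp\{-\theta^2(1+4y^2)/8\}$. By Lemma A.1,
$$EA^{z-1}EA^{1-z}=E(A'/A)^{1-z}=\frac{\pi(1-z)}{\cosh\pi y}.$$
Combining these formulas gives $\beta_1+\nu_1=E[2Q/(1-e^{-\theta^2Q})]$. The inequality follows from $x/(1-e^{-x})\ge1+x/2$ and $EQ=1/6$. □

**Proof of Corollary 4.2.** Suppose that $(nc_n)^2v_n\to0$ along a subsequence. Choose $N_n\to\infty$ so slowly that $N_nc_n\le b_n$ and $N_n(nc_n)^2v_n\to0$.

On the window of half-width $N_nc_n$, the averaged integrated squared bias is at most $c_n=o(N_nc_n)$. The averaged integrated variance is at most $2N_nc_nv_n$. Their product is $o(n^{-2})$, which contradicts Theorem 3.1(i). □
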